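# LIMITS ON THE RATE OF CONVERGENCE OF TRUST REGION ALGORITHMS FOR NONSMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We study the minimization of $h(f(x))$, where $h$ is a finite convex function and $f$ is twice continuously differentiable, by algorithms that examine $h$ only along shifted linearizations of $f$. These include trust region algorithms with arbitrary second derivative approximations and second order corrections. No such algorithm converges superlinearly for every $h$, even if $f$ is a known quadratic map, the objective is convex with quadratic growth, and second order sufficiency holds at every non-extreme multiplier. The best linear rate that can be guaranteed tends to one as the dimension grows. In contrast, one globally convergent randomized algorithm of this class is R-superlinear for every $h$, provided that the level set is bounded and second order sufficiency holds at the extreme multipliers of an accumulation point. Finally, in high dimension the bound of $O(\varepsilon^{-2})$ subproblems for reaching an $\varepsilon$-stationary point is optimal in this class, even for quadratic $f$.

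*Key words:* Trust Region Algorithms, Nonsmooth Optimization, Superlinear Convergence, Maratos Effect, Lower Bounds.

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}\ F(x)\equiv h(f(x)), \tag{1.1}$$

where $h:\mathbb R^m\to\mathbb R$ is convex and $f:\mathbb R^n\to\mathbb R^m$ is twice continuously differentiable, with Jacobian $J(x)$. The trust region algorithms of Fletcher [11, 12] and Yuan [24, 25] compute their steps from subproblems

$$\min_d\ h(f(x)+p+J(x)d)+\tfrac12 d^{\mathrm T}Bd\quad\text{subject to}\quad\|d\|\le\Delta. \tag{1.2}$$

Here $B$ is symmetric and possibly indefinite. The shift $p$ is zero for an ordinary step and nonzero for a second order correction.

Yuan [24] proves global convergence for general convex $h$, allowing $\|B\|$ to grow linearly with the iteration number. He then suggests that the Maratos effect rules out an equally general theorem on superlinear convergence unless further conditions are imposed. His examples of linear convergence [23] concern particular algorithms. For polyhedral $h$ at a nondegenerate solution, a correction step removes the difficulty [25].

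Later results for Newton steps of the form (1.2) restrict either $h$ or the multipliers. Burke and Engle [3] and Sarabi [21] treat piecewise linear-quadratic $h$. The theory of Cibulka, Dontchev and Kruger [8] applies to any $h$, but its regularity hypothesis forces the multiplier to be unique. Nonunique multipliers can slow down Newton's method [15], and remedies are known for nonlinear programming [10, 22] and for piecewise linear-quadratic $h$ [14]. Other methods need only a growth condition, but use subproblems in which each smooth piece has its own higher order model [1, 13].

We ask what can be achieved for general $h$ by *any* use of (1.2). To a pair $(x,p)$ we attach the flat

$$P=\{f(x)+p+J(x)d:\ d\in\mathbb R^n\}. \tag{1.3}$$

**Definition.** Let $f$ be given. A *linearization algorithm* is a rule that assigns to each convex $h$ a sequence of *calls* $(x_k,p_k)$, with flats $P_k$, subject to two conditions. The first call does not depend on $h$. If $\tilde h=h$ on an open set containing $P_1,\dots,P_k$, then the first $k+1$ calls for $\tilde h$ are the same as those for $h$.

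Such an algorithm knows $f$ completely, and each call gives it all values, subgradients and higher derivatives of $h$ along a whole flat. It may therefore solve (1.2) globally for any $B$, any radius and any norm, or add a cubic term. An evaluation of $F$ is also a call. The algorithms of [11, 12, 24, 25] belong to this class, whatever rule is used to form the matrices from this information.

A randomized algorithm is a random choice of such a rule, independent of $h$, and all rules are assumed measurable. Our lower bounds are proved for a fixed rule and a random $h$, so they extend to randomized algorithms by Fubini's theorem.

Our main result, in Section 3, confirms Yuan's suggestion for the whole class. For every $\rho<1$, every linearization algorithm has rate no better than $\rho$ on some problem with quadratic $f$, convex $F$, quadratic growth, and second order sufficiency at all non-extreme multipliers. Section 4 shows that sufficiency at the extreme multipliers restores superlinear convergence, with no structural assumption on $h$. Section 5 shows that no choice of matrices improves the dimension-free $O(\varepsilon^{-2})$ complexity of first order methods [6, 9]. We know of no earlier lower bounds, with $f$ known, that allow global solutions of (1.2) with arbitrary $B$ and $p$.

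The lower bounds use the resisting constructions of Nemirovski and Yudin [16, 17] and the chain idea of Carmon et al. [4]; see also [5] for oracles that see a small ball. The new ingredient is a convex $h$ that exposes the hard function only in a thin neighbourhood of the curved set $f(\mathbb R^n)$, which a flat cannot follow.

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.

## 2. Stationary points and multipliers

We write $\partial F(x)=J(x)^{\mathrm T}\partial h(f(x))$, which is the Clarke subdifferential of $F$. A point $x^*$ is stationary if $0\in\partial F(x^*)$. At such a point let $f^*,J^*,F^*$ be the values of $f,J,F$, and define

$$\Lambda=\{\lambda\in\partial h(f^*):J^{*\mathrm T}\lambda=0\},\qquad \sigma(p)=\max_{\lambda\in\Lambda}\lambda^{\mathrm T}p,\qquad q_i(d)=\tfrac12d^{\mathrm T}\nabla^2f_i(x^*)d. \tag{2.1}$$

The multiplier set $\Lambda$ is compact and convex. *Second order sufficiency* holds at $\lambda\in\Lambda$ if

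$$2\lambda^{\mathrm T}q(d)+\mathrm d^2h(f^*|\lambda)(J^*d)>0\quad\text{for all }d\ne0, \tag{2.2}$$

where the second subderivative [19, Chapter 13] is

$$\mathrm d^2h(f^*|\lambda)(w)=\liminf_{s\downarrow0,\ w'\to w}\frac{h(f^*+sw')-h(f^*)-s\lambda^{\mathrm T}w'}{s^2/2}.$$

For polyhedral $h$, (2.2) says that the Hessian of the Lagrangian is positive on the critical cone. The next two lemmas are standard in kind [2, 19], and we include their proofs.

**Lemma 2.1.** *Condition (2.2) holds if and only if there are $c,C>0$ such that, for all $(x,p)$ near $(x^*,0)$,*

$$h(f(x)+p)\ge F^*+\lambda^{\mathrm T}p+c\|x-x^*\|^2-C\|p\|^2. \tag{2.3}$$

**Proof.** Take $x^*=0$, and note that $\lambda^{\mathrm T}(f(x)-f^*)=\lambda^{\mathrm T}q(x)+o(\|x\|^2)$.

Suppose (2.3) holds. Let $s\downarrow0$ and $w'\to J^*d$, and put $x=sd$ and $p=f^*+sw'-f(x)=o(s)$. Then (2.3) shows that the left side of (2.2) is at least $2c\|d\|^2$.

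Suppose (2.3) fails. Then there are $(x_k,p_k)\to0$ with

$$h(f(x_k)+p_k)<F^*+\lambda^{\mathrm T}p_k+\|x_k\|^2/k-k\|p_k\|^2.$$

By convexity the left side is at least $F^*+\lambda^{\mathrm T}p_k-O(\|x_k\|^2)$. Hence $s_k=\|x_k\|>0$ and $p_k=o(s_k)$. Along a subsequence $x_k/s_k\to d$, and then $(f(x_k)+p_k-f^*)/s_k\to J^*d$. The displayed inequality shows that (2.2) fails for this $d$. □

Taking $p=0$ in (2.3) gives quadratic growth of $F$.

**Lemma 2.2.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for every sufficiently small $p$, some $v$ satisfies*

$$\|v\|\le C_\varepsilon\|p\|,\qquad h(f^*+J^*v+p)\le F^*+\sigma(p)+\varepsilon\|p\|.$$

**Proof.** For all $v$ and $p$ we have $h(f^*+J^*v+p)\ge F^*+\sigma(p)$. Hence, for $\eta>0$, the function

$$g(p)=\min_v\{h(f^*+J^*v+p)+\eta\|v\|\}$$

is finite and convex, with $g(0)=F^*$. If $\lambda\in\partial g(0)$, the choices $v=0$ and $p=-J^*v$ show that $\lambda\in\partial h(f^*)$ and $\|J^{*\mathrm T}\lambda\|\le\eta$. By compactness we can fix $\eta$ so that all such $\lambda$ are within $\varepsilon/2$ of $\Lambda$. Then $g(p)\le F^*+\sigma(p)+\varepsilon\|p\|$ for small $p$, and the minimizing $v$ satisfies $\eta\|v\|\le\varepsilon\|p\|$. □

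## 3. Bounds for the rate of convergence

We first exclude superlinear convergence in one variable, and then show that the linear rate can be arbitrarily slow. Both results use the map

$$f(x)=(x,\ xx^{\mathrm T})\in\mathbb R^n\times\mathbb R^{n\times n}. \tag{3.1}$$

We write the argument of $h$ as $(u,X)$ and put $t=X-uu^{\mathrm T}$, so that $t=0$ on $f(\mathbb R^n)$. On the flat of a call $(y,p)$ there is a constant matrix $D$ such that

$$t=D-(u-y)(u-y)^{\mathrm T}. \tag{3.2}$$

We need two elementary facts. The first is

$$\|ab^{\mathrm T}+ba^{\mathrm T}\|\ge\|a\|\,\|b\|. \tag{3.3}$$

The second follows from comparison with a binomial distribution and the Borel–Cantelli lemma.

(P) *If each event of a sequence has conditional probability at least $\frac12$ given the past, then almost surely, for all large $N$, at least $N$ of the first $4N$ events occur.*

**Lemma 3.1.** *Let $M>0$, and let $\varphi:\mathbb R^n\to\mathbb R$ be convex and lie between two positive multiples of $\|x-x^*\|^2$ near $x^*$. Then*

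$$h(u,X)=\max\{\varphi(u),\,M\|t\|\}-M\operatorname{tr}t \tag{3.4}$$

*is convex, $F=\varphi$, and second order sufficiency holds at every multiplier that is not an extreme point of $\Lambda$.*

**Proof.** The function $h$ is the maximum of the convex function $\varphi(u)-M\operatorname{tr}t$ and the functions

$$M\langle Y-I,t\rangle=M\langle Y-I,X\rangle+Mu^{\mathrm T}(I-Y)u,\qquad\|Y\|\le1, \tag{3.5}$$

which are also convex. Since $\varphi\ge0$, we have $F=\varphi$.

Let $\lambda_Y$ be the gradient of (3.5) at $f^*$. All the above functions vanish at $f^*$, and $\nabla\varphi(x^*)=0$. Since also $t\circ f=0$, we obtain $\Lambda=\partial h(f^*)=\{\lambda_Y:\|Y\|\le1\}$. The map $Y\mapsto\lambda_Y$ is affine and injective, so the non-extreme multipliers are those with $\|Y\|<1$.

For such $Y$ we use the inequality

$$h\ge(1-\|Y\|)\varphi(u)+M\langle Y-I,t\rangle.$$

At the point $f(x)+p$ we have $\|u-x\|\le\|p\|$, and the last term equals $\lambda_Y^{\mathrm T}p+O(\|x-x^*\|\|p\|+\|p\|^2)$. The growth of $\varphi$ now gives (2.3). □

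**Theorem 3.2.** *Let $n=1$ and $f(x)=(x,x^2)$. There are a constant $\rho>0$ and a random convex $h$ with the following properties. The function $F$ is strongly convex and has a Lipschitz derivative. At its minimizer $x^*$, second order sufficiency holds at every non-extreme multiplier. For every linearization algorithm, almost surely $|x_k-x^*|\ge\rho^k$ for all large $k$.*

**Proof.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Choose $\theta\in(0,\frac14]$ so small that, for all $|\xi|\le1$, the second derivative of $s\mapsto\chi(s)(\theta^2\xi^2-2\theta\xi s)$ has modulus at most one.

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]$. Put

$$\tau=\theta/24,\quad r_j=\tau^j,\quad m_0=0,\quad m_{j+1}=m_j+\theta r_j\xi_{j+1},\quad I_j=[m_j-r_j,\,m_j+r_j].$$

Then $I_{j+1}$ lies in the middle half of $I_j$, and these intervals have one common point $x^*$. Define $\varphi_0(u)=u^2$ and

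$$\varphi_{j+1}(u)=\varphi_j(u)+\chi\Big(\frac{u-m_j}{r_j}\Big)\big[(u-m_{j+1})^2-(u-m_j)^2\big].$$

By induction, $\varphi_j=(u-m_j)^2$ on $I_j$ and $1\le\varphi_j''\le3$ everywhere. The uniform limit $\varphi$ is therefore strongly convex, has a Lipschitz derivative, and satisfies

$$\tfrac12(u-x^*)^2\le\varphi(u)\le\tfrac32(u-x^*)^2.$$

Define $h$ by (3.4) with $M=1$. Lemma 3.1 gives the statement about multipliers.

Outside $I_j$ we have $\varphi=\varphi_j$, and on $I_j$ we have $\varphi\le6r_j^2$. Hence $h$ is determined by $\xi_1,\dots,\xi_j$ on the open set

$$O_j=\{u\notin I_j\}\cup\{|t|>6r_j^2\}.$$

By (3.2), $-t$ is a monic quadratic in $u$ on $P_k$. The *marks* of the $k$th call are the real parts of its two roots and the point $x_k$. If all three marks are at distance at least $4r_j$ from $m_j$, then $|t|\ge9r_j^2$ at every point of $P_k$ with $u\in I_j$. Consequently

$$P_k\subset O_j\quad\text{and}\quad|x_k-x^*|\ge3r_j. \tag{3.6}$$

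Let $j_0=0$, and let $j_k$ be the first $j>j_{k-1}$ at which the marks of the $k$th call have this property. By (3.6) and induction, each $j_k$ is a stopping time, and call $k+1$ is determined by $\xi_1,\dots,\xi_{j_k}$.

Given $\xi_1,\dots,\xi_{j-1}$, the marks currently being tested are fixed, and $m_j$ is uniform on an interval of length $2\theta r_{j-1}$. So the test at level $j$ fails with conditional probability at most $3\cdot8r_j/(2\theta r_{j-1})=\frac12$. By (P), almost surely $j_k\le4k$ for all large $k$. The theorem follows from (3.6) with $\rho=\tau^4$. □

The constant $\rho$ of this proof is small. To bring it close to one we use more variables.

Let $K\ge1$ be an integer, and put

$$R=20K^2,\quad M=12R,\quad\tau=\frac1{10R},\quad r_j=\tau^j,\quad b=38KR^2,\quad n=Kb.$$

Split the coordinates into $K$ blocks of size $b$. For each *stage* $j\ge0$ and each $l=1,\dots,K$, choose an index $i(j,l)$ uniformly in the $l$th block, all choices being independent. With $e_i$ the coordinate vectors, define

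$$g_j(w)=\max\Big\{2\|w\|-R,\ \max_{1\le l\le K}\big[5(K-l+1)-w_{i(j,l)}\big]\Big\},\qquad w^j=6K\sum_{l=1}^Ke_{i(j,l)}.$$

Thus $g_j$ has one *radial piece* and $K$ *linear pieces*. It is 2-Lipschitz, and it is nonpositive on the unit ball about $w^j$. Let $m_0=0$, $m_{j+1}=m_j+r_jw^j$ and $x^*=\lim m_j$. Then

$$\|x^*-m_j\|\le Rr_j,\qquad\|x^*-m_{j+1}\|\le r_j/10. \tag{3.7}$$

Finally put

$$\psi_j(u)=r_j^2\,g_j\big((u-m_j)/r_j\big),\qquad\varphi=\max\{0,\ \sup_j\psi_j\},$$

and define $h$ by (3.4).

We check the hypothesis of Lemma 3.1. Write $r=\|u-x^*\|$. By (3.7), $\psi_j(u)\le0$ when $r\le r_j/2$, and for all $u$

$$2r_jr-3Rr_j^2\le\psi_j(u)\le2r_jr. \tag{3.8}$$

Hence $\varphi(u)\le4r^2$. For $0<r<3R$, choosing $j$ with $\tau r<3Rr_j\le r$ gives $\varphi(u)\ge\tau r^2/(3R)$, as required.

Give the linear piece $(j,l)$ and its index the number $jK+l$. Let $h^{(\nu)}$ be the convex function obtained by keeping in $\varphi$ only the constant $0$, the linear pieces numbered at most $\nu$, and the radial pieces with $jK\le\nu$. It depends only on the first $\nu$ indices, and $h^{(\nu)}\le h^{(\nu+1)}\le h$.

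**Lemma 3.3.** *For each stage $j$ and each call $(y,p)$, with flat $P$, there is a set $Z$ of at most $19R^2$ indices, depending only on $j$, $m_j$ and the call, with the following property. If $1\le l\le K$ and $Z$ contains none of $i(j,l),\dots,i(j,K)$, then $h=h^{(jK+l)}$ near $P$, and $\|y-x^*\|\ge r_j$.*

**Proof.** Use the variable $w=(u-m_j)/r_j$. Let $Q$ be the set of points of $P$ with $\|w\|\le2R$ and $M\|t\|\le3Rr_j^2$. For two points of $Q$, let $a$ and $a'$ be the values of $u-y$. By (3.2) and (3.3),

$$\|a-a'\|\,\|a+a'\|\le2\|aa^{\mathrm T}-a'a'^{\mathrm T}\|\le12Rr_j^2/M=r_j^2.$$

So the values of $w$ on $Q$ lie in at most two unit balls, whose centres may be taken to have norm at most $3R$. Hence at most $18R^2$ indices $i$ have $|w_i|>2$ somewhere on $Q$. Put these in $Z$. If $\hat w=(y-m_j)/r_j$ has norm at most $2R$, also put in $Z$ the indices with $|\hat w_i|>2$, of which there are at most $R^2$.

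Assume the hypothesis on $Z$. The pieces omitted from $h^{(jK+l)}$ are the linear pieces $(j,l')$ with $l'>l$, and pieces of later stages. In units of $r_j^2$, the former are at most $\|w\|+R$. By (3.7) and (3.8), the latter are at most $2\tau(\|w\|+R)$. At a point of $P$ there are three cases.

(a) If $\|w\|>2R$, the radial piece $2\|w\|-R$ exceeds both bounds.

(b) If $\|w\|\le2R$ and the point is not in $Q$, then $M\|t\|/r_j^2>3R$ exceeds both bounds.

(c) On $Q$, the linear piece $(j,l)$ is at least $5(K-l)+3$. The omitted linear pieces of stage $j$ are at most $5(K-l)+2$, and the later stages are less than $1$.

In each case the supremum of the omitted pieces, which is continuous, is strictly below a retained term. So $h=h^{(jK+l)}$ near $P$.

If $\|\hat w\|>2R$, then $\|y-x^*\|\ge Rr_j$ by (3.7). Otherwise component $i(j,K)$ of $\hat w$ is at most $2$, while the same component of $(x^*-m_j)/r_j$ is at least $5$. □

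**Theorem 3.4.** *Let $K\ge1$ be an integer, let $n=15200K^6$, and let $f$ be given by (3.1). For the random $h$ above, $F$ is convex with quadratic growth at $x^*$, and second order sufficiency holds at every non-extreme multiplier. For every linearization algorithm, almost surely*

$$\liminf_{k\to\infty}\|x_k-x^*\|^{1/k}\ge(200K^2)^{-4/K}. \tag{3.9}$$

*The right side tends to one as $K\to\infty$.*

**Proof.** Only (3.9) remains to be shown. We define integers $k_j$, each depending only on the stages before $j$, starting from $k_0=0$.

For $l=1,\dots,K$, run the algorithm on $h^{(jK+l-1)}$. Let $Z_{j,l}$ be the set that Lemma 3.3 assigns to stage $j$ and call $k_j+l$ of that run. Stage $j$ is *good* if, for every $l$, the set $Z_{j,l}$ contains none of $i(j,l),\dots,i(j,K)$. Put $k_{j+1}=k_j+K$ if the stage is good, and $k_{j+1}=k_j$ otherwise.

The set $Z_{j,l}$ depends only on the indices that precede $i(j,l)$. So, given the earlier stages, stage $j$ is good with probability at least $1-19KR^2/b=\frac12$.

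We claim that $h=h^{(jK)}$ near the first $k_j$ flats of the run on $h$. This is trivial for $j=0$. It passes through a stage that is not good because $h^{(\nu)}$ increases with $\nu$.

In a good stage, suppose that $h=h^{(jK+l-1)}$ near the first $k_j+l-1$ flats. Then call $k_j+l$ is the same for these two functions. By Lemma 3.3 and monotonicity, $h=h^{(jK+l)}$ near the first $k_j+l$ flats, and $\|x_{k_j+l}-x^*\|\ge r_j$. Induction on $l$ proves the claim.

By (P), almost surely $k_{4N}\ge NK$ for all large $N$. Then $\|x_k-x^*\|\ge\tau^{4N}$ for all $k\le NK$, which gives (3.9). □

## 4. A condition for superlinear convergence

In Section 3, second order sufficiency is missing only at the extreme multipliers. We now show that superlinear convergence is attainable when it holds there.

The idea is to shift the subproblem in a fixed direction $e\in\mathbb R^m$, so that one exposed multiplier dominates. Removing degeneracy by perturbation goes back to Charnes [7]. The selection of multipliers by a directional perturbation is familiar from sensitivity analysis [2], and Fischer [10] also obtains a multiplier from an auxiliary subproblem.

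Let $s(x)$ solve (1.2) with $p=0$, $B=I$ and $\Delta=\infty$. The map $s$ is continuous and vanishes exactly at stationary points. Its optimality condition gives

$$h(f(x)+J(x)s(x))\le F(x)-\|s(x)\|^2. \tag{4.1}$$

One iteration from $x$, with radius $\Delta\in(0,1]$, is as follows.

*Step 1.* Solve (1.2) with shift $\Delta e$, matrix $I$ and no step bound. For the solution $d'$, take $\lambda\in\partial h(f(x)+\Delta e+J(x)d')$ with $J(x)^{\mathrm T}\lambda=-d'$. Set $B=\sum_i\lambda_i\nabla^2f_i(x)$.

*Step 2.* Let $d$ be a global solution of (1.2) with shift $\Delta^2e$, matrix $B$ and radius $\Delta$. Set $u=x+d$ and $z=u+s(u)$.

*Step 3.* Set $y=z$ if $F(z)\le F(x)-\|z-x\|^3$, and $y=x$ otherwise.

*Step 4.* Set $x_+=y+\alpha s(y)$, where $\alpha$ is the first of $1,\frac12,\frac14,\dots$ such that $F(x_+)\le F(y)-\frac\alpha2\|s(y)\|^2$.

**Lemma 4.1.** *Let $x^*$ be stationary. Suppose that $\lambda^{\mathrm T}e$ has a unique maximizer $\lambda^*$ on $\Lambda$, and that (2.3) holds at $\lambda^*$. Then for every $\theta\in(0,1)$ there are $a\in(0,\frac12]$ and $\bar\Delta>0$ such that $\Delta\le\bar\Delta$ and $\|x-x^*\|\le a\Delta$ imply*

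$$F(x_+)\le F^*+c(\theta a\Delta)^2.$$

**Proof.** Take $x^*=0$. All estimates are for $\Delta\to0$, uniformly in $\|x\|\le\Delta/2$.

We first show that $\lambda\to\lambda^*$. We have $\lambda^{*\mathrm T}(f(x)-f^*)=O(\|x\|^2)$ and $J(x)^{\mathrm T}\lambda^*=O(\|x\|)$. So convexity gives, for $x$ near $0$ and all $p$ and $v$,

$$h(f(x)+p+J(x)v)+\tfrac12\|v\|^2\ge F^*+\lambda^{*\mathrm T}p+\tfrac14\|v\|^2-O(\|x\|^2). \tag{4.2}$$

Let $E(p)$ be the minimum of the left side over $v$. The choice $v=-x$ gives

$$E(p)\le F^*+O(\|p\|+\|x\|^2)\quad\text{for small }p. \tag{4.3}$$

By (4.2) and (4.3), $d'\to0$. Hence $\lambda$ is bounded and its limit points lie in $\Lambda$. Moreover $\lambda\in\partial E(\Delta e)$, so

$$\Delta\lambda^{\mathrm T}e\ge E(\Delta e)-E(0)\ge\Delta\lambda^{*\mathrm T}e-O(\Delta^2).$$

Since the maximizer is unique, $\lambda\to\lambda^*$. It follows that $\frac12v^{\mathrm T}Bv=\lambda^{*\mathrm T}q(v)+o(\Delta^2)$ for $\|v\|\le\Delta$.

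Let $\phi$ be the objective function of Step 2. Taylor's theorem gives

$$f(x)+\Delta^2e+J(x)d=f(u)+\Delta^2e-q(d)+o(\Delta^2).$$

Therefore (2.3) yields

$$\phi(d)\ge F^*+\Delta^2\lambda^{*\mathrm T}e+c\|u\|^2+o(\Delta^2). \tag{4.4}$$

For an upper bound, put $\bar p=\Delta^2e-q(x)$, fix $\varepsilon>0$, and take $v=O(\Delta^2)$ from Lemma 2.2 with $p=\bar p$. For small $\Delta$ the step $v-x$ is feasible, and

$$f(x)+\Delta^2e+J(x)(v-x)=f^*+J^*v+\bar p+o(\Delta^2).$$

Because $\phi(d)\le\phi(v-x)$ and $\varepsilon$ is arbitrary,

$$\phi(d)\le F^*+\sigma(\bar p)+\lambda^{*\mathrm T}q(x)+o(\Delta^2).$$

Together with (4.4), this gives

$$c\|u\|^2\le\sigma(\bar p)-\lambda^{*\mathrm T}\bar p+o(\Delta^2). \tag{4.5}$$

Since $\partial\sigma(e)=\{\lambda^*\}$, the function $\sigma$ is differentiable at $e$ [20, Theorem 25.1]. Thus $\sigma(e+w)-\lambda^{*\mathrm T}(e+w)=o(\|w\|)$. We apply this with $w=-q(x)/\Delta^2$. For $\|x\|\le a\Delta$, (4.5) becomes

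$$\|u\|^2\le\omega(a)a^2\Delta^2+o(\Delta^2),\qquad\text{where }\omega(a)\to0\text{ as }a\to0.$$

Next, (4.2) and (4.3), applied at $u$ with $p=0$, show that $s(u)=O(\|u\|)$ and $F(z)\le F^*+C'\|u\|^2$, with $C'$ independent of $a$. Whichever choice is made in Step 3,

$$F(x_+)\le F(z)+\|z-x\|^3\le F^*+C'\omega(a)a^2\Delta^2+o(\Delta^2).$$

Choose $a$ so that $C'\omega(a)\le c\theta^2/2$, and then choose $\bar\Delta$ small enough. □

The dependence of $\bar\Delta$ on $\theta$ is unknown, so we use a fixed schedule that tries several ratios. The iterations are grouped into cycles $j=1,2,\dots$, and cycle $j$ consists of sweeps $l=1,\dots,j$. Sweep $l$ has $2^{j-l}$ iterations, with radii

$$1,\ \theta_l,\ \theta_l^2,\ \dots,\qquad\theta_l=2^{-4^l}. \tag{4.6}$$

In the next theorem, $x_k$ is the point at the start of the $k$th iteration.

**Theorem 4.2.** *Let $h$ be any finite convex function, and let $\{x:F(x)\le F(x_1)\}$ be bounded. Steps 1–4 with the radii (4.6) make a bounded number of calls per iteration, and every accumulation point of $\{x_k\}$ is stationary. Further, for almost every $e\in\mathbb R^m$ the following holds. If an accumulation point $x^*$ satisfies second order sufficiency at every extreme point of its multiplier set, then*

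$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=0.$$

**Proof.** By (4.1), $F(y+\alpha s(y))\le F(y)-\alpha\|s(y)\|^2+O(\alpha^2\|s(y)\|^2)$ uniformly on the level set. So $\alpha$ is bounded away from zero, and the number of calls per iteration is bounded. Since $F(x_k)$ decreases to a finite limit, Steps 3 and 4 give $y_k-x_k\to0$ and $s(y_k)\to0$. Hence all accumulation points are stationary, and $x_{k+1}-x_k\to0$.

A point $x^*$ as in the statement is a strict local minimizer, and there are at most countably many of these. For almost every $e$, the functions $\sigma$ of all of them are differentiable at $e$. The maximizer $\lambda^*$ is then unique and therefore extreme, so Lemma 4.1 applies.

Every accumulation point has the value $F^*$, so $x^*$ is an isolated accumulation point. Since the steps tend to zero, $x_k\to x^*$. Put $\delta_k=[(F(x_k)-F^*)/c]^{1/2}$. Then $\delta_k$ decreases to zero, and $\|x_k-x^*\|\le\delta_k$ for large $k$.

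Fix $l$. Take $a$ and $\bar\Delta$ from Lemma 4.1 for $\theta=\theta_l$, and choose $i$ with $\theta_l^i\le\bar\Delta$. For large $j$ we have $2^{j-l}>i$, and $\delta_k\le a\theta_l^i$ throughout cycle $j$. In sweep $l$, from the radius $\theta_l^i$ onwards, the lemma shows that $\delta_k\le a\Delta$ implies $\delta_{k+1}\le a\theta_l\Delta$. After this sweep we therefore have

$$\delta_k\le\theta_l^{2^{j-l}}=2^{-2^{j+l}}.$$

Every iteration of cycle $j+1$ has $k<2^{j+2}$. Hence $\limsup\delta_k^{1/k}\le2^{-2^{l-2}}$, and $l$ is arbitrary. □

Drawing $e$ from a Gaussian distribution gives a single randomized linearization algorithm for which the conclusion holds almost surely.

## 5. Bounds for the number of subproblems

We now turn to global efficiency. Assume that

$$|F(x+d)-h(f(x)+J(x)d)|\le\tfrac\beta2\|d\|^2\ \text{ for all }x,d,\qquad F(0)-\inf F\le\Gamma. \tag{5.1}$$

Call $x$ *$\varepsilon$-stationary* if some $y$ satisfies $\beta\|y-x\|\le\varepsilon$ and $\operatorname{dist}(0,\partial F(y))\le\varepsilon$.

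Started from the origin, the iteration with $B=\beta I$, $p=0$ and $\Delta=\infty$ reaches such a point within $8\beta\Gamma/\varepsilon^2$ steps. We recall the argument (compare [9]). By (5.1), the function $F+\beta\|\cdot-x\|^2$ is $\beta$-strongly convex. If $y$ is its minimizer, then $2\beta(x-y)\in\partial F(y)$, and the next iterate has value at most

$$F(y)+\beta\|y-x\|^2\le F(x)-\tfrac\beta2\|y-x\|^2.$$

So $F$ falls by more than $\varepsilon^2/(8\beta)$ unless $x$ is $\varepsilon$-stationary.

For smooth objectives with a Lipschitz Hessian, second derivatives reduce the exponent from $2$ to $3/2$ [18]. The $\varepsilon^{-2}$ lower bound of [4] does not exclude a similar gain here, because its examples have third derivatives that grow as $\varepsilon\to0$. We show that there is no gain even for the quadratic map (3.1).

Fix smooth functions $A,S,N$ on $\mathbb R$ as follows.

(i) $A$ is nondecreasing, with $A=0$ on $(-\infty,4]$ and $A=1$ on $[5,\infty)$.

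(ii) $S$ is nondecreasing, with $0\le S\le8$, $S'=1$ on $[-1,5]$, and $S'=0$ outside $[-2,6]$.

(iii) $N$ is convex, with $N=0$ on $[0,\infty)$ and $N'=-1$ on $(-\infty,-1]$.

Let $V(s)=\sqrt{1+s^2}-1$, and let $\chi$ be as in Theorem 3.2. For an integer $K\ge1$, now put $R=20K$, $b=38KR^4$ and $n=Kb$. Split the coordinates into $K$ blocks of size $b$, and choose $i_l$ uniformly and independently in the $l$th block. Writing $t_i$ for the $i$th diagonal entry of $t$, define

$$G=-S(u_{i_1})-\sum_{l=1}^{K-1}\chi(t_{i_l})A(u_{i_l})S(u_{i_{l+1}}),\qquad U=\|u\|+\|t\|-R,$$

$$h=\max\{G,U\}+\sum_{i=1}^n\big[N(u_i)+3C_0V(t_i)-5C_0t_i\big]. \tag{5.2}$$

Note that $-8K\le G\le0$.

**Lemma 5.1.** *For a suitable absolute constant $C_0\ge1$, the function $h$ is convex, and (5.1) holds with $\beta=\beta_0\equiv18C_0$ and $\Gamma=8K$.*

**Proof.** Regard $G$ as a function of the variables $u_i$ and $t_i$. Each variable occurs in at most two terms, each term has bounded first and second derivatives, and derivatives involving $t_i$ vanish unless $|t_i|\le1$. So there is an absolute $C_0\ge1$ such that $|\partial G/\partial t_i|\le C_0$, and such that the Hessian form of $G$ in a direction $(\xi,\eta)$ is at least

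$$-C_0\Big(\|\xi\|^2+\sum_{|t_i|\le1}\eta_i^2\Big).$$

Along a line in $(u,X)$-space put $\xi=u'$ and $\eta_i=t_i'$, so that $t_i''=-2\xi_i^2$. We have $|V'|\le1$ and $V''\ge0$, with $V''\ge\frac13$ on $[-1,1]$. Hence the second derivative of $G+\sum_i[3C_0V(t_i)-5C_0t_i]$ along the line is at least

$$-C_0\|\xi\|^2+2(5C_0-3C_0-C_0)\|\xi\|^2\ge0.$$

The branch of (5.2) containing $U$ is also convex. Indeed $\|t\|-\operatorname{tr}t$ is convex by (3.5), while $V(t_i)-t_i$ and $-t_i$ are convex nonincreasing functions of the concave function $t_i$. Thus $h$ is convex.

The points $f(x+d)$ and $f(x)+J(x)d$ have the same $u$, and they have $t=0$ and $t=-dd^{\mathrm T}$ respectively. So their values of $h$ differ by at most $9C_0\|d\|^2$. Finally, $F(0)\le0$ and $F\ge-8K$. □

**Lemma 5.2.** *If $g\in\partial F(y)$ and $\|g\|\le\frac1{10}$, then $\|y\|\le R$ and $y_{i_K}\ge5$.*

**Proof.** Set $t=0$ and $u=y$ in $G$ and $U$. The branch $U$ is active only if $\|y\|\ge12K$. We have

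$$g_i=(1-\mu)\,\partial_iG+\mu y_i/\|y\|+N'(y_i)$$

for some $\mu\in[0,1]$, where the middle term is absent if $\mu=0$.

Suppose that $\mu>0$. Then $\partial_iG\ne0$ for at most $K$ indices, and each of these has $|y_i|\le6$. So the remaining components of $y$ have norm at least $\|y\|/2$. Since $y_iN'(y_i)\ge0$, it follows that $\|g\|\ge\mu/2$. In all cases, therefore, $\mu\le\frac15$. In particular $G$ is active, so $U\le0$ and $\|y\|\le R$.

If some $y_{i_l}<5$, take the first such $l$ and put $i=i_l$. Then $\partial_iG\le-S'(y_i)$, and either $S'(y_i)=1$ or $N'(y_i)=-1$. Hence $g_i\le-\frac45+\frac15$, which is a contradiction. □

Call an index $i$ *visible* on a flat if the flat contains a point with $U\le0$, $u_i\ge4$ and $|t_i|\le1$. This notion does not involve the random indices.

**Lemma 5.3.** *At most $18R^4$ indices are visible on the flat of any call $(y,p)$.*

**Proof.** Points with $U\le0$ have $\|u\|\le R$ and $\|t\|\le R$. We may assume that the flat contains such a point, with values $u^0,t^0$. For any other such point put $v=u-u^0$. By (3.2) and (3.3),

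$$\|y\|\,\|v\|\le\|yv^{\mathrm T}+vy^{\mathrm T}\|=\|t-t^0+uu^{\mathrm T}-u^0u^{0\mathrm T}\|\le4R^2.$$

If $\|y\|\ge4R^2$, then $\|v\|\le1$. Every visible index then has $u_i^0\ge3$, and there are at most $R^2$ such indices.

If $\|y\|<4R^2$, then all but at most $16R^4+2R^2$ indices satisfy $|y_i|,|u_i^0|,|t_i^0|\le1$. For these indices, $u_i\ge4$ implies

$$t_i=t_i^0+(u_i^0-y_i)^2-(u_i-y_i)^2\le1+4-9,$$

so they are not visible. □

**Theorem 5.4.** *There is an absolute constant $c_0>0$ with the following property. Let $\beta,\Gamma,\varepsilon>0$ satisfy $K=\lfloor c_0\beta\Gamma/\varepsilon^2\rfloor\ge1$. Then, for some $n=O(K^6)$ and the map (3.1), there is a random convex $h$ satisfying (5.1) such that, for every linearization algorithm, with probability at least $\frac12$ none of $x_1,\dots,x_K$ is $\varepsilon$-stationary.*

**Proof.** Consider first the function (5.2). For $1\le\nu\le K$, let $h^{(\nu)}$ be obtained by deleting the terms with $l\ge\nu$ from the sum in $G$. Let $h^{(0)}$ be obtained by setting $G=0$. These functions are convex by the proof of Lemma 5.1. Moreover $h^{(\nu)}$ depends only on $i_1,\dots,i_\nu$, and $h^{(K)}=h$.

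Let $(y,p)$ be the $k$th call of the run on $h^{(k-1)}$. Let $Z_k$ consist of the indices visible on its flat, together with those having $y_i\ge4$ if $\|y\|\le R+1$. Then $Z_k$ has at most $19R^4$ elements and depends only on $i_1,\dots,i_{k-1}$. So, with probability at least $1-19KR^4/b=\frac12$,

$$Z_k\cap\{i_k,\dots,i_K\}=\emptyset\quad\text{for }k=1,\dots,K. \tag{5.3}$$

Assume (5.3). We show by induction on $k$ that the runs on $h^{(k-1)},\dots,h^{(K)}$ have the same first $k$ calls. This is true for $k=1$.

If it is true up to $k$, then none of $i_k,\dots,i_K$ is visible on $P_1,\dots,P_k$. Near each point of these flats, either $U>0$, so that $G$ plays no part, or all the terms of $G$ with $l\ge k$ vanish. Hence $h^{(k)},\dots,h^{(K)}$ agree near these flats, and their first $k+1$ calls coincide.

Since $i_K\notin Z_k$, each $x_k$ with $k\le K$ has either $\|x_k\|>R+1$ or $(x_k)_{i_K}<4$. By Lemma 5.2, no point within distance one of $x_k$ has a subgradient of norm at most $\frac1{10}$.

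Finally, replace $h$ by $\gamma\,h(u/\ell,X/\ell^2)$, where $\ell=10\beta_0\varepsilon/\beta$ and $\gamma=10\varepsilon\ell$. This scaling preserves the family of flats. The new objective is $\gamma F(x/\ell)$, so the first inequality of (5.1) holds with constant $\gamma\beta_0/\ell^2=\beta$. The initial gap is at most $8K\gamma$, which is at most $\Gamma$ if $c_0=1/(800\beta_0)$. Subgradients are multiplied by $10\varepsilon$, and $\varepsilon/\beta\le\ell$. Hence none of the first $K$ points is $\varepsilon$-stationary. □

## 6. Discussions

For general convex $h$, growth conditions on the matrices are enough for global convergence [24]. Theorems 3.2 and 3.4 show that no condition on the matrices, and no correction of the form (1.2), is enough for superlinear convergence under quadratic growth. The obstacle is the one behind the Maratos effect, namely the second order gap between $f$ and its linearization. In (3.4) this gap hides the location of the minimizer, so relaxing the acceptance test cannot help.

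The dividing line is narrow. Second order sufficiency at all non-extreme multipliers permits arbitrarily slow linear convergence, while sufficiency at the extreme multipliers permits superlinear convergence.

The results have the following limitations.

- The functions of Section 3 have new structure on infinitely many scales. They give no asymptotic bound for a fixed polyhedral $h$.
- Methods that examine $h$ away from the flats (1.3) are not covered. Examples are stabilized subproblems [14, 22] and quadratic models placed inside $h$ [1]. For the map (3.1) the latter model is exact, so it matters whether second order information enters inside or outside $h$.
- Theorem 5.4 is stated in terms of the model error constant $\beta$, which can be much smaller than the product of the Euclidean Lipschitz constants of $h$ and $J$.
- Theorem 4.2 needs global solutions of possibly nonconvex subproblems, and the schedule (4.6) is designed for the proof rather than for computation.

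We do not know whether an adaptive choice of radius gives Q-superlinear convergence under the hypotheses of Theorem 4.2.

## References

[1] M. Anitescu, "A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming", *SIAM Journal on Optimization* 12 (2002) 949–978.

[2] J.F. Bonnans and A. Shapiro, *Perturbation analysis of optimization problems* (Springer, New York, 2000).

[3] J.V. Burke and A. Engle, "Strong metric (sub)regularity of KKT mappings for piecewise linear-quadratic convex-composite optimization", arXiv:1805.01073.

[4] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I", *Mathematical Programming* 184 (2020) 71–120.

[5] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford and K. Tian, "Acceleration with a ball optimization oracle", *Advances in Neural Information Processing Systems* 33 (2020).

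[6] C. Cartis, N.I.M. Gould and Ph.L. Toint, "On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming", *SIAM Journal on Optimization* 21 (2011) 1721–1739.

[7] A. Charnes, "Optimality and degeneracy in linear programming", *Econometrica* 20 (1952) 160–170.

[8] R. Cibulka, A.L. Dontchev and A.Y. Kruger, "Strong metric subregularity of mappings in variational analysis and optimization", *Journal of Mathematical Analysis and Applications* 457 (2018) 1247–1282.

[9] D. Drusvyatskiy and C. Paquette, "Efficiency of minimizing compositions of convex functions and smooth maps", *Mathematical Programming* 178 (2019) 503–558.

[10] A. Fischer, "Modified Wilson's method for nonlinear programs with nonunique multipliers", *Mathematics of Operations Research* 24 (1999) 699–727.

[11] R. Fletcher, "A model algorithm for composite NDO problems", *Mathematical Programming Studies* 17 (1982) 67–76.

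[12] R. Fletcher, "Second order corrections for nondifferentiable optimization", in: G.A. Watson, ed., *Numerical analysis* (Springer, Berlin, 1982).

[13] B. Gebken and M. Ulbrich, "Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models", arXiv:2603.23236.

[14] N.T.V. Hang and E. Sarabi, "Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems", arXiv:2610.13741.

[15] A.F. Izmailov and M.V. Solodov, *Newton-type methods for optimization and variational problems* (Springer, Cham, 2014).

[16] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization", *Journal of Complexity* 10 (1994) 451–463.

[17] A.S. Nemirovski and D.B. Yudin, *Problem complexity and method efficiency in optimization* (Wiley, New York, 1983).

[18] Yu. Nesterov and B.T. Polyak, "Cubic regularization of Newton method and its global performance", *Mathematical Programming* 108 (2006) 177–205.

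[19] R.T. Rockafellar and R.J.-B. Wets, *Variational analysis* (Springer, Berlin, 1998).

[20] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, 1970).

[21] E. Sarabi, "Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization", arXiv:2007.06187.

[22] S.J. Wright, "Superlinear convergence of a stabilized SQP method to a degenerate solution", *Computational Optimization and Applications* 11 (1998) 253–275.

[23] Y. Yuan, "An example of only linear convergence of trust region algorithms for non-smooth optimization", *IMA Journal of Numerical Analysis* 4 (1984) 327–335.

[24] Y. Yuan, "Conditions for convergence of trust region algorithms for nonsmooth optimization", *Mathematical Programming* 31 (1985) 220–228.

[25] Y. Yuan, "On the superlinear convergence of a trust region algorithm for nonsmooth optimization", *Mathematical Programming* 31 (1985) 269–285.
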